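\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{Integrators without Feedback:\\ Drift of First Integrals and the Jacobi Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The question is studied of when a first integral can be conserved numerically without being enforced by feedback. A consistent one-step method is called open-loop if its increment function depends smoothly on the step size, the state, and finitely many samples of the Hamiltonian or potential and its derivatives. It is shown that if a certain Lie bracket has nonzero integral over a hyperbolic periodic orbit with embedded projection, then every open-loop method has drifting trajectories for an open and dense set of nearby systems. As a consequence, an almost Poisson bracket admits an open-loop method that nearly conserves every Hamiltonian, together with the local Casimirs, over all polynomially long times if and only if it satisfies the Jacobi identity. Likewise, linear velocity constraints admit such a method for all potentials if and only if they are holonomic. The obstruction is also applied to variable step sizes.
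\end{abstract}

\tableofcontents

\section{Introduction}

Feedback integrators were introduced by Chang, Jim\'enez and Perlmutter \cite{CJP} and were carried over to nonholonomic systems by Chang and Perlmutter \cite{CP}. Such an integrator stores the initial values of the first integrals, measures how far the numerical solution has moved from them, and steers it back. A symplectic integrator does nothing of the kind, and yet its energy error stays small for very long times \cite[Chapter IX]{HLW}. This raises the question of when a conservation law can be obtained by good design alone and when it has to be enforced. In this paper, we give an obstruction that applies to arbitrary first integrals, and we use it to settle the question for the energy within a large class of one-step methods.

For nonholonomic systems the question has a long history. The discrete Lagrange--d'Alembert (DLA) integrators of \cite{CM,MP} and the geometric nonholonomic integrator of \cite{FIM} were modelled on variational integrators, and good energy behaviour continues to be expected of such schemes \cite{VMB}. It was asked in \cite{KMF} whether they admit a backward error analysis by modified nonholonomic systems. Modin and Verdier \cite{MV} traced their success on the standard test problems to reversibility, and observed drift on other problems. Schemes that conserve the energy exactly impose it through an extra equation or a discrete gradient \cite{Co,CFHM}. These studies concern particular schemes, and they leave open whether a better one exists.

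General negative results are known in other settings. No Runge--Kutta method conserves all cubic invariants \cite[Section IV.3]{HLW}, and conservation by B-series is characterized algebraically in \cite{CFM,CMOQ}. Tupper \cite{Tu} studied integrators that use finitely many evaluations of the Hamiltonian, and obstructed the exact conservation of both energy and area in the plane. We adopt a finiteness assumption like his. From \cite{FHP,HMS} we take the idea of detecting drift by integrating over a periodic orbit. The use of rapid oscillations to extract Lie brackets from a second variation is familiar from the Goh condition in optimal control \cite{AS}.

Our results can be summarized as follows. Consider a family of vector fields $X_V$ with first integrals $I_V$, depending on a function $V$. We call a one-step method $x\mapsto x+h\psi$ open-loop if $\psi$ is a smooth function of $h$, $x$ and $s$ samples of the $r$-jet of $V$. No symplecticity, variational origin, equivariance or B-series is assumed, and the method may be tailored to the family in any way. Let $R_1$ and $R_2$ be two variations of $X_V$ within the family. Suppose that
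\[
\oint dI_V\big([R_1,\ad_{X_V}^nR_2]\big)\,dt\neq0
\]
on a periodic orbit that is hyperbolic in a regular level set of $I_V$ and projects to an embedded loop in the domain of $V$. Theorem \ref{theorem:test} states that, for an open and dense set of nearby $V$, any given open-loop method has trajectories along which $I_V$ changes by an amount of order one in time $O(h^{-N})$. The exponent $N$ is bounded explicitly in terms of $s$, $r$ and $n$.

For the energy this obstruction is the only one. An almost Poisson bracket admits an open-loop method that nearly conserves all Hamiltonians and local Casimirs exactly when it satisfies the Jacobi identity (Theorem \ref{theorem:Jacobi}). A system with linear velocity constraints admits one for all potentials exactly when the constraints are holonomic (Theorem \ref{theorem:nonholonomic}). In both cases the existence of the method is known, and the new part is the converse. Thus no open-loop scheme can replace the feedback term of \cite{CP} for all potentials, whichever nonintegrable constraint and mass tensor are given.

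The mechanism is simple. In continuous time, conservation rests on the cancellation of a derivative against an integral. In a finite scheme the integral becomes a sum of shifts, with symbols $e^{c\xi}$, while the derivative keeps the symbol $\xi$. Since $\xi$ is transcendental over the exponentials, the cancellation cannot hold to all orders, and what remains is a Lie bracket.

The paper has two parts. Section \ref{section:theory} defines open-loop integrators and proves the bracket test. Section \ref{section:applications} constructs the periodic orbits that the test requires, and applies it to almost Poisson systems, nonholonomic systems and variable step sizes.

\section{Drift of First Integrals}\label{section:theory}

In this section, we prove an algebraic lemma on operators built from samples and a dynamical lemma that produces drifting trajectories. We then combine them in Theorem \ref{theorem:test}. All manifolds and maps are $C^\infty$, and function spaces carry the topology of $C^\infty$ convergence on compact sets.

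\subsection{Open-Loop Integrators}

Let $\pi:P\to Q$ be a map. Consider a family of vector fields $X_V$ on $P$ indexed by the real or vector-valued functions $V$ on $Q$, which we call the \emph{data}. In the applications, either $Q=P$ and $V$ is a Hamiltonian, or $Q$ is a configuration space and $V$ is a potential. An \emph{integrator} assigns to each $V$ a smooth map $(h,x)\mapsto\Phi^V_h(x)\in P$, defined near $\{0\}\times P$, such that $\Phi_0^V=\mathrm{id}$ and $\partial_h\Phi^V_h|_{h=0}=X_V$. A \emph{numerical trajectory} is a sequence with $x_{j+1}=\Phi_h^V(x_j)$.

\begin{definition}
An integrator is \emph{open-loop}, with $s$ samples of order $r$, if in local coordinates around each point of $P$ and its image in $Q$ it has the form
\begin{subequations}\label{open:loop}
\begin{align}
\Phi_h^V(x)&=x+h\,\psi(h,x,Z_1,\dots,Z_s),\label{open:loop:a}\\
Z_i&=j^rV\big(\pi(x)+h\,y_i(h,x,Z_1,\dots,Z_s)\big),\qquad i=1,\dots,s.\label{open:loop:b}
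\end{align}
\end{subequations}
Here $j^rV$ lists $V$ and its derivatives up to order $r$. The functions $\psi$ and $y_i$ are independent of $V$ and smooth near the set $\{h=0,\ Z_1=\dots=Z_s\}$.
\end{definition}

For small $h$, equations \eqref{open:loop:b} determine the samples $Z_i$ by the implicit function theorem. The functions $\psi$ and $y_i$ may contain exact knowledge of everything except $V$, such as the force-free flow or a projection onto a fixed constraint set. The class includes explicit and implicit Runge--Kutta methods, Taylor methods and kick--drift splittings. It also includes the constrained schemes in which the potential enters through finitely many impulses $h\nabla V$. For example, the DLA scheme tested in \cite{CP} reads
\[
q^+=q+hv,\qquad v^+=\mathrm{pr}_{\D(q^+)}\big(v-h\nabla V(q^+)\big),\qquad v\in\D(q),
\]
where $\D$ is the constraint distribution, and it is open-loop with $s=r=1$.

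\begin{remark}\label{remark:outside}
Feedback integrators are not open-loop, because they depend on the stored initial values of the first integrals. Projection onto the energy level is not open-loop, because the measured energy error enters without the factor $h$ in \eqref{open:loop:a}; it amounts to feedback with gain $1/h$. The same holds for discrete gradients built from energy differences. Multistep methods and methods that use exact line integrals of $dV$ also lie outside the class.
\end{remark}

Let $U\subset P$ be open. Suppose that each $X_V$ has a first integral $I_V:U\to\R^\ell$, where $I_V(x)$ is a smooth function of $x$ and a finite jet of $V$ at $\pi(x)$.

\begin{definition}\label{def:drift}
Fix an integrator and a datum $V$.

(i) A function $f$ on an open set $U$ is \emph{nearly conserved} if for every compact $K\subset U$ and every $N$ we have $|f(x_j)-f(x_0)|\to0$ as $h\to0+$, uniformly over all numerical trajectories $x_0,\dots,x_j\in K$ with $jh\le h^{-N}$.

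(ii) The first integral $I_V$ \emph{drifts at order $N$} if there are a compact $K\subset U$ and a curve $E:[0,T_0]\to\R^\ell$ with nowhere vanishing derivative such that, for every small $h>0$, some numerical trajectory stays in $K$ and satisfies
\[
I_V(x_j)=E(jh^{N+1})+O(h)\qquad\text{for }0\le jh\le T_0h^{-N}.
\]
\end{definition}

Property (i) is what backward error analysis gives for symplectic integrators. A first integral that drifts is not nearly conserved.

\subsection{Sampling Operators}

Let $\Omega$ be a bounded open interval and $\partial=d/dt$. A \emph{sampling operator} of order $m$ with nodes $c_1,\dots,c_s$ is an operator of the form
\[
(Bw)(t)=\sum_{i=1}^s\sum_{l=0}^m b_{il}(t,h)\,w^{(l)}\big(t+hc_i(t,h)\big),\qquad w\in C_c^\infty(\Omega),
\]
with smooth $b_{il}$ and $c_i$. In this subsection, functions of $h$ are replaced by their Taylor series at $h=0$. Thus $B$ is a power series in $h$ whose coefficients are differential operators, and we write $B^0$ for its constant term. A change of variables and integration by parts show that the adjoint $B^*$ is a sampling operator of order $m$ with nodes $-c_i+O(h)$. The adjoint of a column of operators is understood as a row.

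The difference quotient $\Delta w=(w(t+h)-w(t))/h$ has the inverse
\[
\Delta^{-1}=g(\partial)=\partial^{-1}-\frac h2+\frac{h^2}{12}\partial-\cdots,\qquad g(\zeta)=\frac{h}{e^{h\zeta}-1},
\]
where $\partial^{-1}$ is integration from the left end of $\Omega$. Since $g(-\zeta)=-g(\zeta)-h$,
\begin{equation}\label{Delta:adjoint}
(\Delta^{-1})^*w=-\Delta^{-1}w-hw+\int_\Omega w\,dt .
\end{equation}

\begin{lemma}\label{lemma:sampling}
Let $A,B,A',B'$ be columns of sampling operators of order $m$ with the same $s$ nodes. Let $n\ge0$ and $\nu=s^2(n+2m+2)(n+4m+2)$. Suppose that the coefficients of $h^0,\dots,h^\nu$ in
\[
\mathcal T=A^*\Delta^{-1}B+A'^*B'
\]
are integral operators with smooth kernels on $\Omega\times\Omega$. Then $(A^0)^*\partial^nB^0=0$.
\begin{proof}
\emph{Step 1: the symbol.} We regard the coefficients of $\mathcal T$ as formal pseudodifferential operators, using the rule $\partial^{-1}b=\sum_k(-1)^kb^{(k)}\partial^{-k-1}$. The symbol is obtained by moving the powers of $\partial$ to the right and replacing $\partial$ by $\zeta$. Each coefficient is a differential operator plus a finite sum $\sum a\,\partial^{-1}b$, and this sum has the kernel $\sum a(t)b(t')$ for $t'<t$ and $0$ for $t'>t$. If the total kernel is smooth, then the differential part vanishes and $\sum ab^{(k)}=0$ for all $k$, so the symbol vanishes. Hence the symbol $\sigma$ of $\mathcal T$ is $O(h^{\nu+1})$.

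Let $B^{(k)}=\ad_\partial^kB$. Its symbol is $\partial_t^k\sum b_{il}\zeta^le^{h\zeta c_i}$. The Leibniz rule $g(\partial)B=\sum_kB^{(k)}g^{(k)}(\partial)/k!$ gives
\begin{equation}\label{symbol}
\sigma=p_{-1}+\sum_{k\ge0}p_k\,\frac{g^{(k)}(\zeta)}{k!},
\end{equation}
where $p_{-1}$ is the symbol of $A'^*B'$ and $p_k$ is that of $A^*B^{(k)}$. Fix $t$ from now on, and put $\xi=h\zeta$. Each $p_k$ is a finite sum of terms
\begin{equation}\label{terms}
a(h)\,\zeta^l\xi^{l'}e^{\xi c(h)},\qquad l\le2m,\quad l+l'\le2m+\max(k,0),
\end{equation}
where $a,c\in\R[[h]]$ and $l,l'\ge0$. Here $c(0)$ belongs to the set $\Gamma$ of differences $c_j(t,0)-c_i(t,0)$, which has at most $s^2$ elements.

\emph{Step 2: expansion at fixed $\xi$.} Let $G(\xi)=1/(e^\xi-1)$, so that $g^{(k)}(\zeta)=h^{k+1}G^{(k)}(\xi)$. Let $\mathcal R$ be the ring of meromorphic functions generated over $\R$ by $\xi$, $G$ and all $e^{c\xi}$ with $c\in\R$. Substitute $\zeta=\xi/h$ in \eqref{symbol}. The coefficient of $h^q$ in $a(h)e^{\xi c(h)}$ is $e^{\xi c(0)}$ times a polynomial in $\xi$ of degree at most $q$, and it contributes to \eqref{symbol} at the power $h^{k+1-l+q}$. Each power of $h$ therefore receives finitely many contributions, and
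\[
\sigma=\sum_{j\ge-2m}h^j\sigma_j(\xi),\qquad \sigma_j\in\mathcal R .
\]
The Laurent coefficient of $\xi^b$ in $\sigma_j$ is the coefficient of $h^{j+b}\zeta^b$ in \eqref{symbol}. By Step 1, $\sigma_j=O(\xi^{\nu+1-j})$.

Let $j\le n+1$ and $L=n+2m+1$. Only terms with $k+1+q\le L$ contribute to $\sigma_j$. Hence $(e^\xi-1)^L\sigma_j$ is a linear combination of the functions
\[
\xi^ie^{(c+i')\xi},\qquad 0\le i\le2m+L,\quad0\le i'\le L,\quad c\in\Gamma .
\]
These span the solution space of a linear differential equation with constant coefficients, of order at most $s^2(L+1)(2m+L+1)=\nu$. Since $(e^\xi-1)^L\sigma_j$ vanishes at $0$ to an order greater than $\nu$, we obtain
\begin{equation}\label{sigma:zero}
\sigma_j=0\qquad\text{for all }j\le n+1 .
\end{equation}

\emph{Step 3: separating $\xi$ from the exponentials.} The functions $\xi^ie^{c\xi}$ are linearly independent. So $\mathcal R$ has a derivation $\delta$ with $\delta\xi=1$ and $\delta e^{c\xi}=0$, and it satisfies $\delta G^{(k)}=0$. Let $h\delta$ act coefficientwise on $\mathcal R((h))$. Then
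\[
h\delta\,\zeta=1,\qquad h\delta\,\xi=h,\qquad h\delta\,e^{\xi c(h)}=h\big(c(h)-c(0)\big)e^{\xi c(h)} .
\]
Thus $h\delta$ acts on a term \eqref{terms} by differentiating the factor $\zeta^l$ and adding $h$ times terms of the same form. When $(h\delta)^i\sigma$ is expanded again in $h$ at fixed $\zeta$, its constant term is therefore
\begin{equation}\label{constant:term}
\partial_\zeta^ip_{-1}^0+\sum_{k\ge0}(-1)^k\zeta^{-k-1}\partial_\zeta^ip_k^0 ,
\end{equation}
where the polynomial $p_k^0(\zeta)$ is the constant term of $p_k$.

Write $p^0_{-1}=\sum_lp_{-1,l}\zeta^l$ and $(-1)^kp_k^0=\sum_lp_{k,l}\zeta^l$ for $k\ge0$, and set $p_{k,l}=0$ for $k<-1$. The coefficient of $\zeta^{-j-i}=h^{j+i}\xi^{-j-i}$ in \eqref{constant:term} is a Laurent coefficient of $\delta^i\sigma_j$. By \eqref{sigma:zero},
\[
\sum_{l=i}^{2m}\frac{l!}{(l-i)!}\,p_{j+l-1,l}=0\qquad\text{for }j\le n+1,\quad 0\le i\le2m .
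\]
This system is triangular, so $p_{k,l}=0$ whenever $k+1-l\le n+1$. In particular $p_k^0=0$ for $0\le k\le n$. Since $t$ was arbitrary, $(A^0)^*\ad_\partial^kB^0=0$ for these $k$. The lemma now follows from $\partial^nB^0=\sum_k\binom nk(\ad_\partial^kB^0)\partial^{n-k}$.
\end{proof}
\end{lemma}

\subsection{The Drift Function}

\begin{definition}
A periodic orbit $\gamma:\R/T\mathbb Z\to U$ of $X_V$ is \emph{admissible} if $\pi\circ\gamma$ is an embedding, $dI_V$ has rank $\ell$ along $\gamma$, and $\gamma$ is hyperbolic for the flow on its level set of $I_V$.
\end{definition}

Fix an open-loop integrator, an admissible orbit $\gamma$ and an integer $\nu\ge1$. By backward error analysis \cite[Chapter IX]{HLW}, there is a unique modified vector field $\tilde X_h=X_V+hX_1+\dots+h^\nu X_\nu$ such that
\begin{equation}\label{modified}
\Phi_h^V=\exp(h\tilde X_h)+O(h^{\nu+2}).
\end{equation}
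By \eqref{open:loop}, each $X_j(x)$ is a smooth function of $x$ and a finite jet of $V$ at $\pi(x)$.

Let $\Sigma$ be a hypersurface transverse to $\gamma$ at $\gamma(0)$, with coordinates $(E,z)$ where $E=I_V$, and let $E_*=I_V(\gamma)$. The return map $G_h$ of $\tilde X_h$ to $\Sigma$ is smooth in $h$, and $G_0$ preserves $E$. By hyperbolicity and the implicit function theorem, the equation
\begin{equation}\label{def:F}
G_h(E,z)=(E+F,z)
\end{equation}
has a unique local solution $z=z(E,h)$, $F=F(E,h)$ for $E$ near $E_*$ and $h$ near $0$. We call
\[
F(E,h)=hF_1(E)+\dots+h^\nu F_\nu(E)+O(h^{\nu+1})
\]
the \emph{drift function}. The orbit on the level $E_*$ persists when $V$ is perturbed, and the vectors $F_j(E_*)$ depend continuously on $V$.

\begin{lemma}\label{lemma:drift}
If $F_j(E_*)\ne0$ for some $j\le\nu$, then $I_V$ drifts at some order $N\le\nu$.
\begin{proof}
Work on a neighbourhood of $E_*$ where the periodic orbits remain hyperbolic, and let $T(E)$ be their period. Let $N$ be the least index for which $F_N$ is not identically zero there, and choose $E_0$ with $F_N(E_0)\ne0$. Put $\eta=z-z(E,h)$. In the coordinates $(E,\eta)$, the map $G_h$ satisfies
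\begin{subequations}\label{return}
\begin{align}
E^+&=E+h^NF_N(E)+O(h^{N+1}+h|\eta|),\\
\eta^+&=M\eta+O\big((|E-E_0|+|\eta|+h)|\eta|+h^N\big),
\end{align}
\end{subequations}
with a constant hyperbolic matrix $M=\operatorname{diag}(M_s,M_u)$. Choose norms on the stable and unstable spaces with $\|M_s\|,\|M_u^{-1}\|\le\lambda<1$, and let $|\eta|$ be the larger of the two norms.

Interpolate a numerical trajectory by
\[
x(jh+t)=\exp(t\tilde X_h)\circ\exp(-t\tilde X_t)\circ\Phi_t^V(x_j),\qquad0\le t\le h .
\]
This curve is piecewise smooth and depends continuously on $x_0$. By \eqref{modified}, it satisfies $\dot x=\tilde X_h(x)+O(h^{\nu+1})$. While it stays near $\gamma$, it crosses $\Sigma$ transversally. The successive crossings $(E_k,\eta_k)$ depend continuously on $x_0$, and by Gronwall's inequality they also obey \eqref{return}.

Let $\rho=Ch^N$ and $k_0=\lfloor\varepsilon h^{-N}\rfloor$. Start at $(E_0,\eta_0)$ with $\eta_0=(0,u)$ and $|u|\le\rho$. For $k<k_0$, let $S_k$ be the closed set of those $u$ for which $|\eta_0|,\dots,|\eta_k|\le\rho$. On $S_k$ we have $|E_k-E_0|=O(\varepsilon)$ as soon as $Ch\le1$. If $\varepsilon$ is small, $C$ is large and then $h$ is small, it follows that
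\[
e_k(u):=\eta_{k+1}-M\eta_k\quad\text{satisfies}\quad|e_k(u)|\le(1-\lambda)\rho\quad\text{on }S_k .
\]
Extend each $e_k$ continuously to the ball $|u|\le\rho$, keeping this bound. By Brouwer's theorem, the equation
\[
u=-\sum_{k<k_0}M_u^{-k-1}e_k^u(u)
\]
has a solution in the ball, where $e_k^u$ is the unstable component of $e_k$. For this $u$, define $\hat\eta_0=(0,u)$ and $\hat\eta_{k+1}=M\hat\eta_k+e_k(u)$. The stable and unstable components of $\hat\eta_k$ are
\[
\sum_{j<k}M_s^{k-j-1}e_j^s\qquad\text{and}\qquad-\sum_{k\le j<k_0}M_u^{k-j-1}e_j^u ,
\]
so $|\hat\eta_k|\le\rho$. By induction, $u\in S_k$ and $\eta_{k+1}=\hat\eta_{k+1}$ for all $k<k_0$.

Along this trajectory the crossing values $E_k$ and crossing times $t_k$ satisfy
\[
E_{k+1}=E_k+h^NF_N(E_k)+O(h^{N+1}),\qquad t_{k+1}=t_k+T(E_k)+O(h).
\]
In the slow time $h^Nt$, this is an Euler scheme with defect $O(h)$ for the equation $E'=F_N(E)/T(E)$ with $E(0)=E_0$. Hence $E_k=E(h^Nt_k)+O(h)$. Between two crossings $I_V$ changes by $O(h)$, and the lemma follows.
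\end{proof}
\end{lemma}

\subsection{The Bracket Test}

Let $\gamma$ be an admissible orbit of $X=X_V$. For a datum $W$, let $R_W=\frac{d}{d\epsilon}\big|_{\epsilon=0}X_{V+\epsilon W}$. For $n\ge0$, define
\begin{equation}\label{def:beta}
\beta_n(W_1,W_2)=\int_0^T dI_V\big([R_{W_1},\ad_X^nR_{W_2}]\big)(\gamma(t))\,dt\in\R^\ell .
\end{equation}
This quantity does not involve any integrator.

\begin{theorem}\label{theorem:test}
Suppose that $X_V$ has an admissible orbit on which $\beta_n(W_1,W_2)\ne0$ for some $n$, $W_1$ and $W_2$. Then $V$ has a neighbourhood $\mathcal U$ with the following property. For every open-loop integrator with $s$ samples of order $r$, there is an open and dense set of data $V'\in\mathcal U$ for which $I_{V'}$ drifts at some order
\[
N\le\nu:=s^2(n+2r+4)(n+4r+6).
\]
\begin{proof}
The hypotheses persist under small changes of $V$. Let $\mathcal U$ be an open neighbourhood on which they hold, and rename an arbitrary element of $\mathcal U$ as $V$. By Lemma \ref{lemma:drift} and the continuity of $F_j(E_*)$, it suffices to find data arbitrarily close to $V$ for which $F_j(E_*)\ne0$ for some $j\le\nu$.

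\emph{Step 1: localization.} On a tubular neighbourhood of the loop $\pi\circ\gamma$, choose an $\R/T\mathbb Z$-valued function $\tau$ with $\tau(\pi(\gamma(t)))=t$. We may assume that $W_1$ and $W_2$ have compact support in this neighbourhood. The integrand of \eqref{def:beta} is local and bilinear. By a partition of unity, there is an arbitrarily short arc $\Omega$ such that one component of
\begin{equation}\label{beta:local}
\beta_n\big(w_1(\tau)W_1,\,w_2(\tau)W_2\big),\qquad w_1,w_2\in C_c^\infty(\Omega),
\end{equation}
is not identically zero; say the first component. Take $\Omega$ so short that $\gamma(\overline\Omega)$ lies in a chart where \eqref{open:loop} holds, and choose the origin of time so that $\overline\Omega\subset(0,T)$. Consider the data
\[
V_\epsilon=V+\epsilon_1w_1(\tau)W_1+\epsilon_2w_2(\tau)W_2 .
\]
They agree with $V$ near $\pi(\gamma(0))$, so the coordinates $\theta=(E,z)$ on $\Sigma$ do not depend on $\epsilon$. All derivatives in $\epsilon$ below are taken at $\epsilon=0$. Let
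\[
\mathcal B(w_1,w_2)=\partial_{\epsilon_1}\partial_{\epsilon_2}F^1(E_*,h),
\]
where $F^1$ is the first component of the drift function of $V_\epsilon$. If $\mathcal B(w_1,w_2)$ is not $O(h^{\nu+1})$ for some $w_1,w_2$, then some $F_j(E_*)$ with $j\le\nu$ is nonzero for arbitrarily small $\epsilon$, as required. So assume that $\mathcal B(w_1,w_2)=O(h^{\nu+1})$ for all $w_1,w_2$.

\emph{Step 2: passage through the perturbation.} Let $\tilde X_h$ and $G_h$ belong to the unperturbed datum $V$. Use the coordinates $(t,\theta)\mapsto\exp(t\tilde X_h)(\theta)$, in which $\tilde X_h=\partial_t$. They are smooth in $h$ and independent of $\epsilon$. Near $\gamma$, the modified field $\tilde X_h^\epsilon$ of $V_\epsilon$ differs from $\partial_t$ only where $t\in\Omega$. Its return map is therefore $G_h\circ L_\epsilon$, where $L_\epsilon(\theta)$ is the $\theta$-coordinate of the trajectory from $\theta$ after it has passed $\Omega$.

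Put $\theta_h=(E_*,z(E_*,h))$. The vector $\partial_{\epsilon_i}L_\epsilon(\theta)$ is the integral over $t$ of the $\theta$-component of $\partial_{\epsilon_i}\tilde X_h^\epsilon(t,\theta)$. Call a functional of $w_i$ \emph{regular} if each of its Taylor coefficients in $h$ has the form $\int aw_i\,dt$ with $a$ smooth. Integration by parts shows that $\partial_{\epsilon_i}L_\epsilon$ and its $\theta$-derivatives at $\theta_h$ are regular.

Now differentiate the equation $G_h(L_\epsilon(E_*,z))=(E_*+F,z)$. One differentiation shows that $\partial_{\epsilon_i}z$ is regular. A second one gives
\begin{equation}\label{B:one}
\mathcal B=\kappa\,\partial_{\epsilon_1}\partial_{\epsilon_2}L_\epsilon(\theta_h)+\mathcal B',
\end{equation}
where $\mathcal B'$ is a finite sum of products of a regular functional of $w_1$ with one of $w_2$. The row vector $\kappa=\kappa(h)$ is smooth in $h$ and independent of $w_1,w_2$. Since $G_0$ preserves $E$, we have $\kappa(0)=dE^1$. We let $\kappa$ act on $(t,\theta)$-vectors by ignoring the $t$-component.

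\emph{Step 3: the second variation in terms of the integrator.} In the coordinates $(t,\theta)$, define
\[
\Psi_i=h^{-1}\partial_{\epsilon_i}\Phi_h^{V_\epsilon},\qquad\Psi_{12}=h^{-1}\partial_{\epsilon_1}\partial_{\epsilon_2}\Phi_h^{V_\epsilon}.
\]
These are smooth at $h=0$ because of the factor $h$ in \eqref{open:loop:a}, and $\Psi_i=R_{w_i(\tau)W_i}$ at $h=0$.

Let $x_\epsilon(t)$ be the trajectory of $\tilde X_h^\epsilon$ from $\theta_h$, and put $u_i=\partial_{\epsilon_i}x_\epsilon$ and $u_{12}=\partial_{\epsilon_1}\partial_{\epsilon_2}x_\epsilon$. These functions vanish to the left of the supports of $w_1,w_2$ and are constant to the right. By \eqref{modified}, $x_\epsilon(t+h)=\Phi_h^{V_\epsilon}(x_\epsilon(t))+O(h^{\nu+2})$, and $\Phi_h^V$ is a translation up to the same order. Hence, modulo $h^{\nu+1}$,
\[
\Delta u_i=\Psi_i,\qquad\Delta u_{12}=\Psi_{12}+D\Psi_1\,u_2+D\Psi_2\,u_1,
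\]
where the right sides are evaluated at $(t,\theta_h)$. The integral of $\Delta u_{12}$ is the final value of $u_{12}$. So, modulo $h^{\nu+1}$,
\begin{equation}\label{B:two}
\kappa\,\partial_{\epsilon_1}\partial_{\epsilon_2}L_\epsilon(\theta_h)=\int_\Omega\Big(d(\kappa\Psi_1)\cdot\Delta^{-1}\Psi_2+d(\kappa\Psi_2)\cdot\Delta^{-1}\Psi_1+\kappa\Psi_{12}\Big)dt .
\end{equation}

Let $q_1,\dots,q_s$ be the points at which the unperturbed step from $(t,\theta_h)$ samples $V$. At $h=0$ they all equal $\pi(\gamma(t))$, so $\tau(q_j)=t+hc_j(t,h)$ with smooth $c_j$. Differentiate \eqref{open:loop} implicitly, first in $\epsilon_i$ and then in $x$ or in the other parameter. The function $w_i$ enters the result linearly, and only through its derivatives of order at most $r+1$ at the points $\tau(q_j)$. Therefore, along $(t,\theta_h)$,
\[
d(\kappa\Psi_i)=A_iw_i,\qquad\Psi_i=B_iw_i,\qquad\kappa\Psi_{12}=A_3w_1\cdot B_3w_2,
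\]
where the $A_j$ and $B_j$ are columns of sampling operators of order $r+1$ with nodes $c_1,\dots,c_s$.

\emph{Step 4: conclusion.} By \eqref{Delta:adjoint}, \eqref{B:one}, \eqref{B:two} and the assumption on $\mathcal B$, the coefficients of $h^0,\dots,h^\nu$ in
\[
A_1^*\Delta^{-1}B_2-B_1^*\Delta^{-1}A_2+A_3^*B_3-hB_1^*A_2
\]
have smooth kernels. Lemma \ref{lemma:sampling} with $m=r+1$ yields
\begin{equation}\label{reciprocity}
(A_1^0)^*\partial^nB_2^0=(B_1^0)^*\partial^nA_2^0 .
\end{equation}
At $h=0$ we have $X=\partial_t$ and $\kappa=dI_V^1$, and $\ad_X$ differentiates the components of a vector field in $t$. Thus, along $\gamma$,
\[
dI_V^1\big([\Psi_1,\ad_X^n\Psi_2]\big)=B_1^0w_1\cdot\partial^nA_2^0w_2-A_1^0w_1\cdot\partial^nB_2^0w_2 .
\]
By \eqref{reciprocity}, this has integral zero for all $w_1,w_2$. That contradicts the choice of $\Omega$ in \eqref{beta:local}.
\end{proof}
\end{theorem}

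\section{Applications}\label{section:applications}

\subsection{Closed Curves Tangent to a Distribution}

To apply Theorem \ref{theorem:test}, we first choose a loop and then design the data around it. In this subsection, $S$ is an open ball in $\R^d$ and $\D$ is a bracket generating distribution on $S$ of constant rank $k$, with $2\le k<d$. Choose a frame $Y_1,\dots,Y_k$ of $\D$ and consider the control system $\dot q=\sum u_aY_a(q)$. A trajectory is \emph{nonsingular} on $[a,b]$ if the first variations of $u$ supported in $[a,b]$ move $q(b)$ in every direction. This condition is open with respect to the initial point and the $L^2$ norm of $u$. Finitely many smooth variations supported in $(a,b)$ suffice to verify it.

We use two classical facts about a bracket generating family of vector fields; see \cite{AS,Kr}. By the Chow--Rashevskii theorem, any two points are joined by finitely many arcs of these fields or their negatives. By Krener's lemma, every point is the start of a concatenation of $d$ arbitrarily short forward arcs whose endpoint depends submersively on the $d$ durations.

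\begin{lemma}\label{lemma:loop}
There is a smooth embedded loop in $S$ that is tangent to $\D$ and nonsingular.
\begin{proof}
We use two operations.

(a) A smooth control can be made nonsingular on a given interval $[a,b]$ by a uniformly small smooth change inside it. Indeed, the fields $\sum v_iY_i$ with $v$ near $u(a)$ are bracket generating, so Krener's lemma applies to them. Changing the duration of an arc has the same effect as rescaling its constant control. The resulting piecewise constant control is therefore nonsingular, and it stays so when smoothed.

(b) Suppose that a closed trajectory is nonsingular on some interval. By the implicit function theorem, any $L^2$-close control gives a closed trajectory after a small correction. The correction is taken from a fixed finite-dimensional space of smooth controls supported in that interval.

Start with two nonsingular piecewise constant pieces as in (a), return to the initial point by the Chow--Rashevskii theorem, and rescale time to $\R/\mathbb Z$. Since $k\ge2$, the jumps of the control can be smoothed on short intervals while it stays bounded away from zero. After (b), we have a smooth immersed loop that is nonsingular on two arcs with disjoint interiors. Choose $\varepsilon>0$ such that all $C^1$-close loops satisfy $q(t)\ne q(t')$ whenever $0<\operatorname{dist}(t,t')\le\varepsilon$.

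Partition the circle into intervals shorter than $\varepsilon/2$, including the endpoints of the two arcs among the partition points. Treat these intervals one at a time. Keep the initial point of the interval fixed, apply (a) on the interval, and close the loop by (b) on one of the two arcs that does not overlap it. If each change is small enough, the nonsingularity gained earlier is kept. We arrive at a loop that is nonsingular on every interval of the partition.

Fix $q(0)$, where $0$ is a partition point. Take a finite-dimensional space of smooth variations that verifies nonsingularity on every interval, and let $\mathcal M$ be the manifold of its small elements that keep the loop closed. If $0\le t<t'\le1$ and $\operatorname{dist}(t,t')>\varepsilon$, then $[t,t']$ contains an interval of the partition, and so does $[0,t]$ or $[t',1]$. Hence the variations move the pair $(q(t')-q(t),q(1))$ in every direction, and $q(t')-q(t)$ is a submersion on $\mathcal M$. With $t$ and $t'$ as additional variables, its zero set has dimension $\dim\mathcal M+2-d<\dim\mathcal M$. Almost every element of $\mathcal M$ therefore gives an embedded loop.
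\end{proof}
\end{lemma}

\begin{lemma}\label{lemma:coordinates}
Let $\gamma:\R/T\mathbb Z\to S$ be a loop as in Lemma \ref{lemma:loop}, and let $\dot\gamma,f_1,\dots,f_{k-1}$ be a frame of $\D$ along it. There are coordinates $(\tau,y,z)\in\R/T\mathbb Z\times\R^{k-1}\times\R^{d-k}$ near $\gamma$ such that $\gamma(t)=(t,0,0)$, $\partial_{y_a}=f_a$ on $\gamma$, and $\D$ is the kernel of
\[
\mu=dz-\big(A(\tau)z+B(\tau)y+O(|y|^2+|z|^2)\big)d\tau-O(|y|+|z|)\,dy .
\]
Here $B\not\equiv0$, and the system $\dot z=A(t)z$ is asymptotically stable.
\begin{proof}
The bundle $TS/\D$ is trivial. So there are tubular coordinates with the stated properties on $\gamma$, and in them $\mu$ has the stated form. The first variation of a curve tangent to $\D$ satisfies $\dot z=Az+By$. Since $\gamma$ is nonsingular, this periodic linear system with input $y$ is controllable; in particular $B\not\equiv0$. A controllable periodic linear system is stabilized by a periodic feedback $y=K(t)z$ \cite{Br}, and by approximation $K$ may be taken smooth. Replacing $y$ with $y-K(\tau)z$ changes $A$ to $A+BK$ and preserves the other properties.
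\end{proof}
\end{lemma}

For later use, note that along $\gamma$
\begin{equation}\label{curvature}
d\mu(\dot\gamma,v)=B\,dy(v)\qquad\text{for all }v\in\D .
\end{equation}

\subsection{Almost Poisson Systems}

\paragraph{Equations of Motion.} Let $\Pi$ be any bivector field on $P$, not necessarily of constant rank. Put $\{f,g\}=\Pi(df,dg)$ and $X_Hf=\{f,H\}$. We take $Q=P$, and the datum is the Hamiltonian $H$. A \emph{local Casimir} is a function $c$ on an open set with $X_c=0$. The Hamiltonian and the local Casimirs are first integrals of $X_H$. The Jacobi identity states that the trivector field
\[
\Jac(f_1,f_2,f_3)=\{\{f_1,f_2\},f_3\}+\{\{f_2,f_3\},f_1\}+\{\{f_3,f_1\},f_2\}
\]
vanishes. Here $R_W=X_W$, and
\[
dH([X_{W_1},X_{W_2}])=X_H\{W_1,W_2\}-\Jac(H,W_1,W_2).
\]
The energy component of $\beta_0$ is therefore
\begin{equation}\label{beta:Jacobi}
-\int_0^T\Jac(H,W_1,W_2)(\gamma(t))\,dt .
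\end{equation}

\begin{theorem}\label{theorem:Jacobi}
The following are equivalent.
\begin{itemize}
\item[(i)] The bracket satisfies the Jacobi identity.
\item[(ii)] There is an open-loop integrator that, for every $H$, nearly conserves $H$ and all local Casimirs.
\end{itemize}
If (i) fails, then there are a list $c$ of local Casimirs and a nonempty open set $\mathcal U$ of Hamiltonians such that, for every open-loop integrator with $s$ samples of order $r$, the pair $(H,c)$ drifts at an order $N\le s^2(2r+4)(4r+6)$ on an open and dense subset of $\mathcal U$. The list $c$ is empty if the fields $X_H$ are bracket generating.
\begin{proof}
Assume (i). We use the Poisson integrator of Cosserat \cite{Cos}; see also \cite{CLS}. A neighbourhood of the zero section of $T^*P$ is a local symplectic groupoid, whose source and target $\mathsf s,\mathsf t$ satisfy $\mathsf s(q,0)=\mathsf t(q,0)=q$. Define $\Phi_h$ by
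\[
x=\mathsf s(q,hZ),\qquad Z=dH(q),\qquad\Phi_h(x)=\mathsf t(q,hZ).
\]
Solving the first equation for $q$ shows that this integrator is open-loop with $s=r=1$. With the appropriate sign convention, $\Phi_h$ is, on compact sets and for small $h$, the flow of a time-dependent Hamiltonian that equals $H$ at time $0$ \cite[Section 2]{Cos}. By the Magnus formula \cite[Theorem 1.5]{Cos}, for every $N$ there is a function $H_h=H+O(h)$ with $\Phi_h=\exp(hX_{H_h})+O(h^{N+2})$. On a compact set, $H_h$ and the local Casimirs thus change by $O(h^{N+2})$ per step. This gives (ii).

Now assume that (i) fails. The open set where $\Jac\ne0$ contains an open set on which both $\D=\operatorname{im}\Pi$ and the distribution generated by its iterated brackets have constant rank. By the Frobenius theorem, a smaller open set $U$ is a product of balls whose projection $c$ to the second factor consists of Casimirs, and $\D$ is bracket generating on each fibre of $c$. Fix a fibre $S$, of dimension $d$, and let $k\ge2$ be the rank of $\D$. Functions built near a loop in $S$ will be extended independently of $c$ and cut off. We take $I_H=(H,c)$.

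\emph{The orbit.} If $k<d$, let $\gamma$ be the loop of Lemma \ref{lemma:loop}. If $k=d$, choose a point of $S$ and a covector $\alpha$ there with $\Jac(\alpha,\cdot,\cdot)\ne0$, and let $\gamma$ be a circle through that point with velocity $\Pi(\cdot,\alpha)$. Use the coordinates of Lemma \ref{lemma:coordinates} in the first case, and tubular coordinates $(\tau,y)$ with no $z$ in the second. Symplectic vector bundles over a circle are trivial. So the frame can be chosen such that $y=(y_0,\bar y)$ and, along $\gamma$,
\[
\Pi=\partial_\tau\wedge\partial_{y_0}+\Pi_0,
\]
where $\Pi_0$ is the constant canonical bivector in $\bar y=(y_+,y_-)$. Let
\[
H=y_0+\lambda\,y_+\cdot y_-+\bar y^TC(\tau)z .
\]
Then $\gamma$ is a periodic orbit of $X_H$. On the level $H=0$ the coordinate $y_0$ is of second order, and the linearized transverse equations are
\[
\dot{\bar y}=\big(\lambda\operatorname{diag}(1,-1)+b_1\big)\bar y+(b_2+\Pi_0C)z,\qquad\dot z=Az+B(0,\bar y).
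\]
The periodic matrices $b_1,b_2$ do not depend on $\lambda$ or $C$. Take $C=-\Pi_0^{-1}b_2$, which makes the system triangular. For large $\lambda$, the form $|y_+|^2-|y_-|^2$ increases strictly along all nonzero complex solutions of the first equation. That equation therefore has no multiplier of modulus one. Since $\dot z=Az$ is stable, $\gamma$ is admissible.

\emph{The test.} We claim that $\Jac(dH,\cdot,\cdot)\ne0$ at some point of $\gamma$. If $k=d$, this holds because $dH=\alpha$ at the chosen point. If $k<d$, then $X_z=0$ and $dz=\mu$ along $\gamma$. By \eqref{curvature},
\[
\Jac(H,W,z)=-dz([X_H,X_W])=d\mu(X_H,X_W)=B\,dy(X_W),
\]
which is nonzero for a suitable $W$ wherever $B\ne0$.

The kernel of a nonzero skew form cannot contain a hyperplane. Hence there are a function $W_1$ and a function $f$ vanishing on $\gamma$ such that $\Jac(H,W_1,f)\ne0$ at a point of $\gamma$. Let $W_2=w(\tau)f$, where $w$ is a narrow bump function at that point. Then $dW_2=w\,df$ along $\gamma$, so \eqref{beta:Jacobi} is nonzero. Theorem \ref{theorem:test} with $n=0$ gives the asserted drift, and (ii) fails.
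\end{proof}
\end{theorem}

\subsection{Nonholonomic Mechanical Systems}

\paragraph{Equations of Motion.} We use the setting of \cite{CP}. Fix a mass tensor on $Q$ and orthonormal vector fields $e_1,\dots,e_K$, and let $\D$ be their orthogonal complement. The Hamiltonian is $H=\frac12\langle p,p^\sharp\rangle+V(q)$, and the constraint set is $\mathcal C=\{J_1=\dots=J_K=0\}$, where $J_i=\langle p,e_i\rangle$. The motion on $\mathcal C$ is given by
\begin{equation}\label{LdA}
\dot q\in\D,\qquad\mathrm{pr}_\D\nabla_{\dot q}\dot q=-\grad_\D V,
\end{equation}
where $\grad_\D=\mathrm{pr}_\D\grad$. The datum is now the potential $V$ alone.

\paragraph{Extension.} Chang and Perlmutter extend \eqref{LdA} to $T^*Q$ by
\begin{equation}\label{extended}
\dot q=\frac{\partial\tilde H}{\partial p},\qquad\dot p=-\frac{\partial\tilde H}{\partial q}+\sum_i\{\tilde H,J_i\}e_i^\flat,\qquad\tilde H=H-\frac12\sum_iJ_i^2,
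\end{equation}
with the canonical bracket. This system agrees with \eqref{LdA} on $\mathcal C$ and has $H$ and the $J_i$ as first integrals \cite[Section 2.1]{CP}. We allow either phase space, $P=\mathcal C$ or $P=T^*Q$. The second choice admits integrators that satisfy the constraint only approximately. By an \emph{integral of $\D$} we mean a function $c$ on an open subset of $Q$ with $dc|_\D=0$.

The nonholonomic bracket satisfies the Jacobi identity exactly when $\D$ is integrable \cite{vdSM}. The next theorem nevertheless needs its own proof, because the integrator now has exact knowledge of the kinetic energy and only the potential may be varied.

\begin{theorem}\label{theorem:nonholonomic}
For either choice of $P$, the following are equivalent.
\begin{itemize}
\item[(i)] The distribution $\D$ is integrable.
\item[(ii)] There is an open-loop integrator that, for every potential, nearly conserves $H$, the $J_i$ and all integrals of $\D$.
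\end{itemize}
If (i) fails, then there are a list $c$ of integrals of $\D$ and a nonempty open set $\mathcal U$ of potentials such that, for every open-loop integrator with $s$ samples of order $r$, the triple $(H,J,c)$ drifts at an order $N\le s^2(2r+5)(4r+7)$ on an open and dense subset of $\mathcal U$. Here $J$ is omitted if $P=\mathcal C$, and $c$ is empty if $\D$ is bracket generating.
\begin{proof}
Assume (i). The map $p\mapsto(p|_\D,J)$ identifies $T^*Q$ with $\D^*\times\R^K$. The bundle $\D^*$ is the union of the cotangent bundles of the leaves of $\D$. This defines a Poisson structure for which the $J_i$ and the integrals of $\D$ are Casimirs. The function $\tilde H$ depends only on $p|_\D$, and the $e_i^\flat$ annihilate $\D$. So \eqref{extended} is the Hamiltonian system of $\tilde H$ for this structure.

Let $X_0$ be the force-free field. The splitting $\exp(hX_0)\circ\exp(hR_V)$ is open-loop with $s=r=1$, and it preserves $\mathcal C$. By the Baker--Campbell--Hausdorff formula, its modified field is Hamiltonian to every order. Then (ii) follows as in Theorem \ref{theorem:Jacobi}.

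Now assume that (i) fails. As before, there is an open set in $Q$ with integrals $c$ such that $\D$ is bracket generating on a fibre $S$ of $c$, and this time $2\le k<d$. We take $I_V=(H,J,c)$. All the fields $X_V$ are tangent to $\mathcal C$, so we may compute on $\mathcal C$.

\emph{The orbit.} Parametrize the loop $\gamma$ of Lemma \ref{lemma:loop} by arc length. Since $\D$ is orientable, $\dot\gamma$ extends to an orthonormal frame $\dot\gamma,f_1,\dots,f_{k-1}$. In the coordinates of Lemma \ref{lemma:coordinates}, let
\[
V=-\sum_a\langle\nabla_{\dot\gamma}\dot\gamma,f_a\rangle(\tau)\,y_a-\frac{\lambda^2}2|y|^2+y^TC(\tau)z .
\]
Then $\gamma$ solves \eqref{LdA}. On its level set of $I_V$, the functions $(\tau,y,\dot y,z)$ are coordinates, and the linearized transverse equations are
\[
\ddot y=b_0\dot y+(\lambda^2+b_1)y+(b_2-C)z,\qquad\dot z=Az+By .
\]
The periodic matrices $b_i$ do not depend on $\lambda$ or $C$. Take $C=b_2$. For large $\lambda$, the form $\operatorname{Re}\langle y,\dot y\rangle$ increases strictly along all nonzero complex solutions of the first equation. As before, the orbit is admissible.

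\emph{The test.} Choose a column $B_a$ of $B$ that is not identically zero. Near the loop, let
\[
W_1=B_a(\tau)\cdot z,\qquad W_2=y_a .
\]
The field $R_i=R_{W_i}$ is vertical and changes the velocity at the rate $-\grad_\D W_i$. In particular, $R_1=0$ along the orbit. Put $X=X_V$ and $Y=[X,R_2]$. For a function $f$ on $Q$,
\[
Yf=-R_2(Xf)=df(\grad_\D W_2).
\]
So both $X$ and $Y$ project into $\D$, and $\pi_*Y=f_a$ along the orbit. By \eqref{curvature},
\[
dz([X,Y])=-d\mu(\dot\gamma,f_a)=-B_a\qquad\text{along the orbit.}
\]
Differentiating the identity $X_VH=0$ with respect to the potential gives $R_1H=-XW_1$. Hence, along the orbit,
\[
dH([R_1,Y])=YXW_1=X(YW_1)-[X,Y]W_1=X(YW_1)+|B_a|^2 .
\]
The energy component of $\beta_1(W_1,W_2)$ is thus $\int_0^T|B_a|^2dt>0$. Theorem \ref{theorem:test} with $n=1$ completes the proof.
\end{proof}
\end{theorem}

\begin{corollary}\label{corollary:energy}
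Let $\D\ne TQ$ be bracket generating. For every open-loop integrator on $\mathcal C$ there is a nonempty open set of potentials for which the energy drifts. For these potentials there is no modified energy $H+hH_1+h^2H_2+\cdots$ that is conserved to all orders in $h$.
\begin{proof}
The first statement is contained in Theorem \ref{theorem:nonholonomic}. The truncations of such a modified energy would show that $H$ is nearly conserved.
\end{proof}
\end{corollary}

The corollary covers the constraints of the knife edge, the Chaplygin sleigh, the vertical rolling disk, the Heisenberg system and the nonholonomic oscillator. It makes no claim about their classical potentials, for which reversibility may prevent drift \cite{MV}. It also limits the backward error analysis sought in \cite{KMF}: a modified nonholonomic system would supply a modified energy, so for these potentials none exists to all orders.

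\paragraph{Comparison with Feedback Integrators.} In Euclidean coordinates, Euler's method applied to a feedback system of the kind used in \cite{CJP,CP} is
\[
x_{j+1}=x_j+h\big(X-DI^T(I-E)\big)(x_j),\qquad E=I(x_0).
\]
This has the form \eqref{open:loop} except for the stored value $E$. The error $\varepsilon_j=I(x_j)-E$ satisfies
\[
\varepsilon_{j+1}=(1-h\,DI\,DI^T)\varepsilon_j+O(h^2).
\]
Hence $\varepsilon_j=O(h)$ uniformly in $j$, for as long as the trajectory stays in a compact set where $DI$ has full rank. One stored number for each first integral thus achieves what no open-loop scheme can in the situation of Theorem \ref{theorem:nonholonomic} with $\D$ nonintegrable.

\subsection{Variable Step Sizes}

Let $P=Q$ be symplectic, with bracket $\{\,,\}_0$ and Hamiltonian fields $X_H^0$. Suppose that the step size is chosen as $h\phi+O(h^2)$, where $\phi>0$ is a smooth function of $x$ and a finite jet of $H$ at $x$. Such a method is an integrator for the family $X_H=\phi X_H^0$. It is well known that step size control can spoil the energy behaviour of symplectic methods \cite[Chapter VIII]{HLW}. The bracket test shows that the effect is common to all open-loop methods.

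\begin{theorem}
Let $\dim P\ge4$. Suppose that $H$ has a periodic orbit that is hyperbolic in its energy level and along which $\phi$ is not constant. Then, for every open-loop integrator of the family $\phi X_H^0$, the energy drifts on an open and dense subset of a neighbourhood of $H$.
\begin{proof}
Freeze $\phi$ at the given $H$, and put $X=\phi X_H^0$ and $\{\,,\}=\phi\{\,,\}_0$. Let $W_1$ and $W_2$ vanish on the orbit. We have $R_{W_i}=\phi X^0_{W_i}+\rho_iX$ for some functions $\rho_i$, and $R_{W_i}H=-XW_i$. The terms $\rho_iX$ contribute $\rho_2X^2W_1-\rho_1X^2W_2$ to $dH([R_{W_1},R_{W_2}])$, and this vanishes on the orbit. So $\beta_0$ is given by \eqref{beta:Jacobi} for the frozen bracket. Since $\{H,W_i\}_0=0$ on the orbit, we have there
\[
\Jac(H,W_1,W_2)=\{W_1,W_2\}_0\,X\phi .
\]
Choose a point of the orbit where $X\phi\ne0$. Because $\dim P\ge4$, the covectors that annihilate $X$ do not form an isotropic subspace. So $W_1$ and $W_2$ can be chosen with $\{W_1,W_2\}_0\ne0$ at that point. Multiplying $W_2$ by a narrow bump function makes $\beta_0\ne0$, and Theorem \ref{theorem:test} applies.
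\end{proof}
\end{theorem}

The standard remedy applies a symplectic method to the Hamiltonian $\phi\,(H-E)$ \cite{Ha}. Like a feedback integrator, it uses the stored initial energy $E$.

\section{Conclusion}

We have derived a Lie bracket obstruction to the near conservation of first integrals by open-loop integrators. For the energy it is sharp: together with the constraints and Casimirs, the energy can be nearly conserved for all Hamiltonians exactly when the Jacobi identity holds, and for all potentials exactly when the constraints are holonomic. In all other cases one has to leave the open-loop class, for example by feedback or by projection.

Several questions remain. The drifting trajectories constructed here stay close to hyperbolic periodic orbits, and we have not studied typical initial conditions. The bound $N=O(s^2)$ has not been optimized. Finally, the proofs do not cover multistep methods, or one-step methods in which differences of sampled forces enter without a factor $h$.

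\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{Br} P. Brunovsk\'y, Controllability and linear closed-loop controls in linear periodic systems, \emph{J. Differential Equations} 6 (1969), 296--313.

\bibitem{CFHM} E. Celledoni, M. Farr\'e Puiggal\'i, E. H. H{\o}iseth and D. Mart\'in de Diego, Energy-preserving integrators applied to nonholonomic systems, arXiv:1605.02845.

\bibitem{CMOQ} E. Celledoni, R. I. McLachlan, B. Owren and G. R. W. Quispel, Energy-preserving integrators and the structure of B-series, \emph{Found. Comput. Math.} 10 (2010), 673--693.

\bibitem{CJP} D. E. Chang, F. Jim\'enez and M. Perlmutter, Feedback integrators, arXiv:1606.05005.

\bibitem{CP} D. E. Chang and M. Perlmutter, Feedback integrators for nonholonomic mechanical systems, arXiv:1811.03757.

\bibitem{CFM} P. Chartier, E. Faou and A. Murua, An algebraic approach to invariant preserving integrators: the case of quadratic and Hamiltonian invariants, \emph{Numer. Math.} 103 (2006), 575--590.

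\bibitem{Co} J. Cort\'es, Energy conserving nonholonomic integrators, arXiv:math/0209314.

\bibitem{CM} J. Cort\'es and S. Mart\'inez, Non-holonomic integrators, \emph{Nonlinearity} 14 (2001), 1365--1392.

\bibitem{Cos} O. Cosserat, Symplectic groupoids for Poisson integrators, arXiv:2205.04838.

\bibitem{CLS} O. Cosserat, C. Laurent-Gengoux and V. Salnikov, Numerical methods in Poisson geometry and their application to mechanics, arXiv:2303.15883.

\bibitem{FHP} E. Faou, E. Hairer and T.-L. Pham, Energy conservation with non-symplectic methods: examples and counter-examples, \emph{BIT} 44 (2004), 699--709.

\bibitem{FIM} S. Ferraro, D. Iglesias and D. Mart\'in de Diego, Momentum and energy preserving integrators for nonholonomic dynamics, arXiv:0709.1463.

\bibitem{Ha} E. Hairer, Variable time step integration with symplectic methods, \emph{Appl. Numer. Math.} 25 (1997), 219--227.

\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

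\bibitem{HMS} E. Hairer, R. I. McLachlan and R. D. Skeel, On energy conservation of the simplified Takahashi--Imada method, \emph{ESAIM: M2AN} 43 (2009), 631--644.

\bibitem{KMF} M. Kobilarov, D. Mart\'in de Diego and S. Ferraro, Simulating nonholonomic dynamics, arXiv:1002.4733.

\bibitem{Kr} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.

\bibitem{MP} R. McLachlan and M. Perlmutter, Integrators for nonholonomic mechanical systems, \emph{J. Nonlinear Sci.} 16 (2006), 283--328.

\bibitem{MV} K. Modin and O. Verdier, What makes nonholonomic integrators work?, arXiv:1707.04514.

\bibitem{Tu} P. F. Tupper, A non-existence result for Hamiltonian integrators, arXiv:math/0607641.

\bibitem{vdSM} A. J. van der Schaft and B. M. Maschke, On the Hamiltonian formulation of nonholonomic mechanical systems, \emph{Rep. Math. Phys.} 34 (1994), 225--233.

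\bibitem{VMB} V. Vivek, D. Mart\'in de Diego and R. N. Banavar, Geometric integrators for nonholonomic systems on Lie groups, arXiv:2604.04962.

\end{thebibliography}

\end{document}
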